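# A Short Proof of the Optimality of Local Model Averaging for Functional-Coefficient Regressions under Local Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sun, Hong and Cai state that leave-$h$-out forward validation selects asymptotically optimal local weights for functional-coefficient regressions of divergent dimension. Their printed conditions are insufficient, as examples with independent data show. This paper adds local moment bounds and gives a short proof for the loss that their argument treats, in which coefficients are evaluated at the target state. One random matrix and one random vector control all candidates at once. The number of candidates is therefore unrestricted, provided that the approximation error grows faster than the dimension times the square root of the local sample size. Optimality with coefficients re-estimated at every observed state follows under their original rate condition. That step also assumes Lipschitz coefficients, moments of the candidate scores, a locally uniform eigenvalue bound and a kernel of bounded variation.

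KEY WORDS: Asymptotic optimality; Forward validation; Functional coefficients; Model averaging; Strong mixing

JEL Classification: C14, C22, C52.

## 1 Introduction

The effect of an economic predictor often depends on the state of the economy. Functional-coefficient regressions describe this dependence through an observed state variable (Chen & Tsay, 1993; Cai et al., 2000). The best set of predictors may also change with the state, which suggests combining candidate regressions with local weights.

The usual justification of a weighting rule is asymptotic optimality: its loss, divided by the smallest loss over all weights, tends to one in probability. Results for constant weights include Hansen (2007), Hansen & Racine (2012) and Zhang (2021), and Peng (2025) gives finite-sample bounds. Li et al. (2018) and Zhuang et al. (2026) average varying-coefficient models, while Sun et al. (2021) let the weights change over time. The closest work is Sun, Hong & Cai (n.d.), henceforth SHC. Their Theorem 1 asserts optimality of state-dependent forward-validation weights for mixing data of divergent dimension. A later paper, Sun et al. (2025), concerns out-of-sample risk, which is not considered here.

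SHC's proof uses three preliminary lemmas and bounds the gap between criterion and loss by twelve terms. It then takes union bounds over the candidates, invokes a law of large numbers uniformly in the weights, and applies a general theorem of Zhao et al. (2019).

The proof below rests on two facts. First, forward validation differs from the weighted residual sum of squares by an amount controlled by leverage alone. Second, every averaged fit at the target state is the full design matrix times a coefficient vector that is bounded in probability. It is then enough to bound one Gram matrix and one noise vector, and the conclusion follows by algebra. This argument has no union bound over models. Its only external ingredient is Davydov's covariance inequality.

SHC's theorem cannot be proved exactly as printed, because Section 4 shows that it is false. Two repairs are needed.

1. **Moments.** Local moment bounds must be added. With them, Theorem 1 proves optimality for the loss that SHC's argument treats. It uses a weaker rate condition than theirs and gives a rate of convergence.
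2. **The definition of the loss.** SHC define the loss with coefficients estimated at each observed state, but their display (A.7) uses coefficients at the target state. Optimality can hold for the latter loss and fail for the former. Theorem 2 supplies the missing step under additional smoothness, moment, eigenvalue and kernel conditions.

Section 2 describes the procedure and Section 3 states the results. Section 4 contains the counterexamples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Model and Its Implementation

### 2.1 Model Setup

Consider a strictly stationary process $(U_t,X_t,Y_{t+h})$, with $U_t\in\mathbb R$ and $X_t\in\mathbb R^q$, such that
$$Y_{t+h}=\mu_t+\epsilon_{t+h},\qquad \mu_t=X_t'\alpha(U_t),\qquad t=1,\dots,T.$$
Stack the observations into $Y,\mu,\epsilon\in\mathbb R^T$ and the $T\times q$ matrix $X$. Candidate $m\in\{1,\dots,M\}$ uses a subvector $X_t^{(m)}$ of $X_t$, with design matrix $X^{(m)}$. Candidates need not be nested. Their coefficient vectors are padded with zeros, and so form a coordinate subspace $\mathcal A_m$ of $\mathbb R^q$.

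The horizon $h$ and the target state $u_0$ are fixed. The law of the process, $q$ and $M$ may depend on $T$. Constants do not depend on $T$ or $m$, and $C$ may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

### 2.2 Estimation Procedure

For a kernel $k$ and bandwidth $l$, put
$$k_t(u)=k\{(U_t-u)/l\},\qquad K(u)=\operatorname{diag}\{k_1(u),\dots,k_T(u)\},\qquad n=Tl.$$
The local constant estimator $\hat\alpha^{(m)}(u)$ minimizes $(Y-Xa)'K(u)(Y-Xa)$ over $a\in\mathcal A_m$. The argument of $k_t$, $K$ and $\hat\alpha^{(m)}$ is dropped when it equals $u_0$. Write
$$\langle x,y\rangle=x'Ky,\qquad \|x\|_K^2=\langle x,x\rangle .$$
Then $X\hat\alpha^{(m)}$ is an orthogonal projection of $Y$ for this semi-inner product.

### 2.3 Selection of Local Weight

Let $\mathcal H$ be the unit simplex in $\mathbb R^M$. For any family $x^{(m)}$ and $w\in\mathcal H$, write $x(w)=\sum_m w_mx^{(m)}$.

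Let $\hat\alpha^{(m)}_{[-t]}$ be the estimator at $u_0$ computed without the observations in $\mathcal B_t=\{s\ge1:t-h<s\le t\}$, and set $\tilde\mu_t^{(m)}=X_t'\hat\alpha^{(m)}_{[-t]}$. SHC's weight $\hat w$ is any minimizer over $\mathcal H$ of
$$\mathrm{FV}(w)=\|Y-\tilde\mu(w)\|_K^2 .$$
With $\hat\mu_t^{(m)}=X_t'\hat\alpha^{(m)}(U_t)$, the two losses are
$$\bar L(w)=\|X\hat\alpha(w)-\mu\|_K^2,\qquad L(w)=\|\hat\mu(w)-\mu\|_K^2 .$$
SHC define $L$ and calculate with $\bar L$.

## 3 Asymptotic Properties

Define the local pseudo-true coefficients and the approximation error by
$$\alpha^{*(m)}=\arg\min_{a\in\mathcal A_m}\mathbb E\|Y-Xa\|_K^2,\qquad \xi=\inf_{w\in\mathcal H}\mathbb E\|X\alpha^*(w)-\mu\|_K^2. \tag{1}$$
SHC's display (6) omits the localization at $u_0$, although their text and Remark 4 require it. Definition (1) localizes with the kernel. Theorem 2 also covers localization by conditioning.

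The first six conditions are SHC's, in the present notation.

**Condition (C.1).** *The conditional density of $U_t$ given $X_t$ is bounded by $C$, as is that of $(U_s,U_t)$ given $(X_s,X_t)$ for $s\ne t$.*

**Condition (C.2).** *The strong mixing coefficients satisfy $\sum_j j^c\alpha_{\rm mix}(j)^{1-2/\iota}\le C$ for some $\iota>2$ and $c>1-2/\iota$. Also $\|K\mu\|^2=O_p(n)$ and $\max_{m,t}\|X_t^{(m)}\|^2=O_p(q)$. For some $C_0>0$, with probability tending to one,*
$$\min_m\lambda_{\min}(X^{(m)\prime}KX^{(m)})\ge C_0n. \tag{2}$$

**Condition (C.3).** *The errors have finite variance and $\mathbb E(\epsilon_{t+h}\mid X_t,U_t)=0$.*

**Condition (C.4).** *The kernel is a bounded symmetric density that vanishes outside $[-1,1]$.*

**Condition (C.5).** *$l=c_1T^{-1/5+\nu}$, where $c_1>0$ and $-4/5<\nu\le0$.*

**Condition (C.6).** *$qM=o(n)$ and $q\sqrt{Mn}=o(\xi)$.*

The first addition concerns moments.

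**Condition (D.1).** *There is a fixed neighborhood $\mathcal N$ of $u_0$ such that, for all $s,t$ (possibly equal), on the event $\{U_s,U_t\in\mathcal N\}$,*
$$\mathbb E(\epsilon_{t+h}^2\mid X_t,U_t)\le C,\qquad \mathbb E(\mu_t^2\mid U_t)\le C,\qquad \mathbb E\{(\|X_t\|^2+\mu_t^2)^\iota\mid U_s,U_t\}\le Cq^\iota .$$

**Remark 1.** The errors need only two moments and need not be martingale differences. The last two bounds are moment counterparts of the $O_p$ bounds in (C.2). The last holds, for example, when $\|X_t\|\le C\sqrt q$ and $\|\alpha(u)\|\le C$ on $\mathcal N$. SHC's argument also needs restrictions of this kind: their (A.11) fails in Example 1 below, and their (A.5) fails in Example 2.

**Theorem 1** (Optimality with Coefficients at the Target State)**.** *Assume (C.1)–(C.5), (D.1) and $q\sqrt n=o(\xi)$, the last of which is implied by (C.6). Then, for any number of candidates,*
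$$\frac{\bar L(\hat w)}{\inf_{w\in\mathcal H}\bar L(w)}=1+O_p\Big\{\big(q\sqrt n/\xi\big)^{1/2}\Big\}\xrightarrow{p}1 .$$

The loss $L$ involves fits at states other than $u_0$, so it needs assumptions at those states. Let $\beta^{(m)}(u)$ minimize $\mathbb E\{(Y_{t+h}-X_t'a)^2\mid U_t=u\}$ over $a\in\mathcal A_m$, and put
$$e_t^{(m)}=Y_{t+h}-X_t'\beta^{(m)}(U_t),\qquad d_t^{(m)}=X_t'\{\beta^{(m)}(U_t)-\beta^{(m)}(u_0)\}.$$

**Condition (D.2).** *(i) The kernel has bounded variation. (ii) With probability tending to one, (2) holds with $K(u)$ in place of $K$ for all $|u-u_0|\le l$. (iii) For all $m,s,t$, on $\{U_s,U_t\in\mathcal N\}$,*
$$\mathbb E(\|X_t^{(m)}e_t^{(m)}\|^\iota\mid U_s,U_t)\le Cq^{\iota/2},\qquad \mathbb E(|d_t^{(m)}|^4\mid U_s,U_t)\le C|U_t-u_0|^4 .$$

**Remark 2.** Part (i) covers the uniform and Epanechnikov kernels. The bound on $d_t^{(m)}$ is a Lipschitz condition, uniform in the dimension. It plays the role of the Taylor expansion in SHC's Section 2.2.

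**Theorem 2** (Optimality with Coefficients at the Observed States)**.** *Under (C.1)–(C.6), (D.1) and (D.2),*
$$\frac{L(\hat w)}{\inf_{w\in\mathcal H}L(w)}\xrightarrow{p}1 .$$
*This remains true if $\xi$ is defined with $X_t'\beta^{(m)}(u_0)$ or $X_t'\beta^{(m)}(U_t)$ in place of $X_t'\alpha^{*(m)}$.*

**Remark 3.** Section 4 shows that none of the following can simply be deleted: the variance bound in (D.1), the last bound in (D.1), and the Lipschitz bound in (D.2). The other additions are not shown to be necessary.

## 4 Counterexamples

The examples share one design. The data are i.i.d., with $h=1$, $u_0=0$, the uniform kernel and $l=T^{-3/4}$, so that $n=T^{1/4}$. Take $U_t$, $X_t$ and $z_t$ independent, where $U_t$ is uniform on $[-1,1]$, $X_t$ is uniform on the three coordinate vectors of $\mathbb R^3$, and $z_t$ is standard normal. Let
$$Y_{t+1}=X_{t1}+\alpha_2(U_t)X_{t2}+X_{t3}+X_{t2}\,\sigma(U_t)z_t .$$
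The two candidates use $X_{t1}$ and $(X_{t1},X_{t2})$, and $w\in[0,1]$ is the weight on the second. Both omit $X_{t3}$. Hence $\xi\ge\mathbb E\sum_tk_tX_{t3}^2=n/6$, however the pseudo-true coefficients are defined. The candidate Gram matrices are diagonal, with diagonal entries $n/6+o_p(n)$. Conditions (C.1)–(C.6) therefore hold in each example.

Let $\mathcal G=\{t:|U_t|\le l,\ X_{t2}=1\}$, which has size $N=n/3+o_p(n)$. Let $S$ and $Q$ be the sum and the sum of squares of $Y_{t+1}$ over $\mathcal G$. Up to a term free of $w$,
$$2\,\mathrm{FV}(w)=\sum_{t\in\mathcal G}\Big(Y_{t+1}-w\frac{S-Y_{t+1}}{N-1}\Big)^2 .$$
So $\hat w$ is the point of $[0,1]$ nearest to $(N-1)(S^2-Q)/\{(N-2)S^2+Q\}$. In particular,
$$\hat w=0\ \text{ if } S^2\le Q,\qquad \hat w\ge\tfrac12\ \text{ if } S^2\ge2Q. \tag{3}$$
Let $\hat a_t$ be the average of the $Y_{s+1}$ with $X_{s2}=1$ and $|U_s-U_t|\le l$. Then
$$2L(w)=\sum_{|U_t|\le l}X_{t3}^2+\sum_{t\in\mathcal G}\{w\hat a_t-\alpha_2(U_t)\}^2. \tag{4}$$
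The same formula gives $2\bar L(w)$ with $\hat a_t=S/N$.

**Example 1** (Unbounded local variance)**:** Take $\alpha_2=1$ and $\sigma(u)=|u|^{-1/4}$, so the errors have finite variance. On $\mathcal G$,
$$l^{1/4}Y_{t+1}=l^{1/4}+|U_t/l|^{-1/4}z_t,$$
and $\sqrt n\,l^{1/4}\to0$. The central limit theorem and the law of large numbers give $S^2/Q\Rightarrow\chi_1^2$.

Given the design, each $\hat a_t$ with $t\in\mathcal G$ is normal with variance at least $(2l)^{-1/2}/\#\{s:|U_s|\le2l\}$. This bound is of order $T^{1/8}$. The fraction of the $\hat a_t$ lying in any fixed bounded interval therefore tends to zero, and $N^{-1}\sum_{\mathcal G}\hat a_t^2\to\infty$ in probability. Both losses are $O_p(n)$ at $w=0$. By (3) and (4), both optimality ratios diverge on an event whose probability tends to $\Pr(\chi_1^2\ge2)$.

**Example 2** (A rare large regressor)**:** Take $\sigma=1$ and $\alpha_2=1/T$. Multiply each $X_{t3}$ by an independent variable that equals $T$ with probability $T^{-2}$ and zero otherwise. This preserves $\mathbb EX_{t3}^2$, and only the last bound of (D.1) fails.

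With probability tending to one, all the $X_{t3}$ vanish, and then $2T^2L(w)=\sum_{\mathcal G}(wT\hat a_t-1)^2$. Again $S^2/Q\Rightarrow\chi_1^2$, and $T\hat a_t$ is conditionally normal with variance at least $T$. Both ratios diverge as in Example 1.

**Example 3** (A jump in a coefficient)**:** Take $\sigma=1$, and let $\alpha_2(u)$ equal $1$ for $u\ge0$ and $-1$ otherwise. Now (D.1) holds, so Theorem 1 applies to $\bar L$.

For $L$, the uniform law of large numbers over intervals gives $\max_{\mathcal G}|\hat a_t-U_t/l|\xrightarrow{p}0$. By (4), $L(0)/n\xrightarrow{p}1/3$ and $L(1)/n\xrightarrow{p}2/9$. Since $S^2/Q\Rightarrow\chi_1^2$, (3) gives $\hat w=0$ on an event whose probability tends to $\Pr(\chi_1^2\le1)$. On that event the ratio for $L$ is at least $3/2+o_p(1)$.

In the first two examples, estimation noise dominates the realized loss. Xu & Zhang (2024) study the related failure of Mallows averaging when a true model of fixed dimension is a candidate.

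## 5 Conclusion

Under local moment bounds and SHC's rate condition, forward validation is close enough to weighted least squares over the convex hull of the candidate fits for a direct comparison to prove optimality at the target state. Condition (D.2) transfers the result to fits at the observed states. Whether that transfer holds for every bounded measurable kernel, or with no restriction on $M$, is not settled here.

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* **46**, 30–59.

Cai, Z., Fan, J. & Yao, Q. (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association* **95**, 941–956.

Chen, R. & Tsay, R. S. (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association* **88**, 298–308.

Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **63**, 393–432.

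Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.

Hansen, B. E. & Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics* **167**, 38–46.

Li, C., Li, Q., Racine, J. S. & Zhang, D. (2018). Optimal model averaging of varying coefficient models. *Statistica Sinica* **28**, 2795–2809.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics* **15**, 958–975.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Sun, Y., Hong, S. & Cai, Z. (n.d.). Optimal local model averaging for divergent-dimensional functional-coefficient regressions. Manuscript.

Sun, Y., Hong, S. & Cai, Z. (2025). State-varying model averaging prediction. Working paper, University of Kansas.

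Sun, Y., Hong, Y., Lee, T.-H., Wang, S. & Zhang, X. (2021). Time-varying model averaging. *Journal of Econometrics* **222**, 974–992.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Berlin: Springer.

Xu, W. & Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* **37**, 388–407.

Zhao, S., Zhou, J. & Yang, G. (2019). Averaging estimators for discrete choice by M-fold cross-validation. *Economics Letters* **174**, 65–69.

Zhuang, Y., Lv, J. & Li, T. (2026). Spatially varying coefficient Mallows model averaging. arXiv:2603.13930.

## Appendix

The individual tools are classical. Leverage bounds for cross-validation appear in Li (1987) and Hansen & Racine (2012). Lemma 2 splits covariances into short and long lags as in Cai et al. (2000), and dimension-free covariance inequalities appear in Dehling (1983). Comparing a criterion at its minimizer and at the oracle is standard in aggregation (Bellec, 2018; Peng, 2025), as is paying only for the dimension of a linear span (Tsybakov, 2003).

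Throughout, $T$ is large enough that $4l\le1\le n$ and $[u_0-2l,u_0+2l]\subset\mathcal N$.

**Lemma 1.** *Let $b=\max_{m,t}k_t\|X_t^{(m)}\|^2$. If (2) holds and $\rho=2hb/(C_0n)\le1$, then for all $w\in\mathcal H$,*
$$\big|\mathrm{FV}(w)-\|Y-X\hat\alpha(w)\|_K^2\big|\le3\rho\|Y\|_K^2 .$$

*Proof.* Fix $m$. Write $x_t=X_t^{(m)}$, $R=Y-X\hat\alpha^{(m)}$ and $G_t=\sum_{s\notin\mathcal B_t}k_sx_sx_s'$. Then $\lambda_{\min}(G_t)\ge C_0n-hb\ge C_0n/2$. Subtracting the two sets of normal equations gives
$$\tilde\mu_t^{(m)}-X_t'\hat\alpha^{(m)}=-x_t'G_t^{-1}\sum_{s\in\mathcal B_t}k_sx_sR_s ,$$
and hence
$$\sqrt{k_t}\,\big|\tilde\mu_t^{(m)}-X_t'\hat\alpha^{(m)}\big|\le\frac\rho h\sum_{s\in\mathcal B_t}\sqrt{k_s}\,|R_s| .$$
As a vector in $t$, the last sum consists of $h$ shifts of a vector of norm $\|R\|_K\le\|Y\|_K$. Thus $\|\tilde\mu^{(m)}-X\hat\alpha^{(m)}\|_K\le\rho\|Y\|_K$. By convexity,
$$\|\tilde\mu(w)-X\hat\alpha(w)\|_K\le\rho\|Y\|_K,\qquad \|Y-X\hat\alpha(w)\|_K\le\|Y\|_K .$$
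Expanding the square in $\mathrm{FV}(w)$ gives the bound $(2\rho+\rho^2)\|Y\|_K^2$. □

**Lemma 2.** *Assume (C.1) and (C.2), and let $I$ be an interval of length $\delta\le1$. Let $Z_t=z(U_t,X_t,Y_{t+h})$ be a vector that vanishes when $U_t\notin I$. Suppose that $\mathbb E(\|Z_t\|^\iota\mid U_s,U_t)\le v^\iota$ on $\{U_s,U_t\in I\}$ for all $s,t$. Then, with $C$ independent of the dimension,*
$$\mathbb E\Big\|\sum_{t=1}^T(Z_t-\mathbb EZ_t)\Big\|^2\le CT\delta v^2 .$$

*Proof.* Take $v=1$ and put $\gamma_j=\operatorname{tr}\operatorname{cov}(Z_1,Z_{1+j})$. By (C.1), $\gamma_0\le C\delta$, and for $j\ge1$,
$$|\gamma_j|\le\mathbb E\|Z_1\|\|Z_{1+j}\|+(\mathbb E\|Z_1\|)^2\le C\delta^2 .$$
Davydov's inequality (Hall & Heyde, 1980, Corollary A.2) states that real functions $f_1,f_2$ of two observations $j$ periods apart satisfy
$$|\operatorname{cov}(f_1,f_2)|\le8\,\alpha_{\rm mix}(j)^{1-2/\iota}\big(\mathbb E|f_1|^\iota\,\mathbb E|f_2|^\iota\big)^{1/\iota}.$$
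Apply it to $g'Z_1$ and $g'Z_{1+j}$, and average over an independent standard normal vector $g$. The covariance averages to $\gamma_j$, and $\mathbb E|g'Z_1|^\iota=C\,\mathbb E\|Z_1\|^\iota\le C\delta$. Jensen's inequality gives $|\gamma_j|\le C\alpha_{\rm mix}(j)^{1-2/\iota}\delta^{2/\iota}$. Using the first bound for $j\le1/\delta$ and the second otherwise,
$$\sum_{j\ge0}|\gamma_j|\le C\delta+C\delta^{2/\iota}\sum_{j>1/\delta}(j\delta)^c\alpha_{\rm mix}(j)^{1-2/\iota}\le C\delta,$$
because $c+2/\iota>1$. □

**Proof of Theorem 1.** Put $r=q\sqrt n$ and work on the event (2).

*Step 1: one matrix and one vector.* Conditions (C.1) and (D.1) give $\mathbb E\|\mu\|_K^2+\mathbb E\|Y\|_K^2\le Cn$. For $a\in\mathcal A_m$, (2) gives $\|Xa\|_K^2\ge C_0n\|a\|^2$. That event eventually has probability at least $1/2$, so also $\mathbb E\|Xa\|_K^2\ge C_0n\|a\|^2/2$. The fits $X\hat\alpha^{(m)}$ and $X\alpha^{*(m)}$ are sample and population projections of $Y$, and projections do not increase norms. Therefore
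$$B=1+\max_m\|\hat\alpha^{(m)}\|+\max_m\|\alpha^{*(m)}\|=O_p(1).$$

Let $V=(X,\mu)$ and $A=I_q+\mathbb E(X'KX)$, and define
$$\Delta=V'KV-\mathbb E(V'KV),\qquad \zeta=A^{-1/2}X'K\epsilon .$$
Lemma 2 with $\delta=2l$ and $v=Cq$ gives $\|\Delta\|=O_p(r)$.

The summands $Z_t=k_tA^{-1/2}X_t\epsilon_{t+h}$ of $\zeta$ have mean zero and satisfy
$$\sum_t\mathbb E\|Z_t\|^2\le C\operatorname{tr}\{A^{-1}\mathbb E(X'KX)\}\le Cq .$$
Split $Z_t$ according to whether $\|Z_t\|\le\tau$, and center both parts. Apply Lemma 2 to the bounded part, and use $\|Z_t\|\le\|Z_t\|^2/\tau$ on the other. This gives $\mathbb E\|\zeta\|\le C(\tau\sqrt n+q/\tau)$. The choice $\tau^2=q/\sqrt n$ yields $\|\zeta\|^2=O_p(r)$. Consequently
$$\eta:=\big\{\|\zeta\|^2+4B^2(1+\|\Delta\|)\big\}^{1/2}=O_p(\sqrt r).$$

Now $|\langle\epsilon,Xa\rangle|\le\|\zeta\|(a'Aa)^{1/2}$ and $a'Aa\le\|Xa\|_K^2+(1+\|\Delta\|)\|a\|^2$. So for all vectors $a,\theta_1,\theta_2$ of norm at most $2B$,
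$$|\langle\epsilon,Xa\rangle|\le\eta\|Xa\|_K+\eta^2,\qquad |\theta_1'\Delta\theta_2|\le\eta^2. \tag{A.1}$$

*Step 2: every average has a large loss.* Let $a=\hat\alpha^{(m)}-\alpha^{*(m)}\in\mathcal A_m$. The sample normal equations give
$$\|Xa\|_K^2=\langle\epsilon,Xa\rangle+a'X'K(\mu-X\alpha^{*(m)}).$$
By the population normal equations and (C.3), $X^{(m)\prime}K(\mu-X\alpha^{*(m)})$ has mean zero. The last term therefore equals $(a',0)\,\Delta\,(-\alpha^{*(m)\prime},1)'$. By (A.1), $\|Xa\|_K^2\le\eta\|Xa\|_K+2\eta^2$, and so $\|Xa\|_K\le2\eta$ for every $m$.

Taking $\theta_1=\theta_2=(-\alpha^*(w)',1)'$ in (A.1) gives $\|X\alpha^*(w)-\mu\|_K^2\ge\xi-\eta^2$. By the triangle inequality,
$$\inf_{w\in\mathcal H}\bar L(w)^{1/2}\ge\sqrt\xi-3\eta=\sqrt\xi\,\{1-o_p(1)\}. \tag{A.2}$$

*Step 3: comparison with the best weight.* We have $\xi\le\mathbb E\|\mu\|_K^2\le Cn$, so $q\le r=o(n)$. By (C.2), $\rho=O_p(q/n)=o_p(1)$. Lemma 1 thus applies with probability tending to one, and its bound is $O_p(q)$.

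Let $w^\circ$ minimize $\bar L$, and put $a=\hat\alpha(\hat w)-\hat\alpha(w^\circ)$. Then $\|a\|\le2B$ and $\|Xa\|_K\le2\bar L(\hat w)^{1/2}$. Apply Lemma 1 to both sides of $\mathrm{FV}(\hat w)\le\mathrm{FV}(w^\circ)$, substitute $Y=\mu+\epsilon$, and use (A.1):
$$0\le\bar L(\hat w)-\bar L(w^\circ)\le2\langle\epsilon,Xa\rangle+O_p(q)\le4\eta\,\bar L(\hat w)^{1/2}+O_p(r).$$
Dividing by $\bar L(\hat w)$ and using (A.2) gives $1-\bar L(w^\circ)/\bar L(\hat w)=O_p(\sqrt{r/\xi})$. □

**Proof of Theorem 2.** It suffices to show that
$$\max_m\|\hat\mu^{(m)}-X\hat\alpha^{(m)}\|_K^2=o_p(\xi). \tag{A.3}$$
Indeed, (A.3) gives $\sup_w|L(w)^{1/2}-\bar L(w)^{1/2}|=o_p(\sqrt\xi)$. By (A.2), $\sup_w|L(w)/\bar L(w)-1|\xrightarrow{p}0$, and Theorem 1 gives the conclusion.

Put
$$S_m(u)=\sum_tk_t(u)X_t^{(m)}e_t^{(m)},\qquad D_m=\sum_{|U_t-u_0|\le2l}(d_t^{(m)})^2 .$$
Write $Y=X\beta^{(m)}(u_0)+e^{(m)}+d^{(m)}$. By (D.2)(ii) and the projection bound applied to $d^{(m)}$, with probability tending to one,
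$$\|\hat\alpha^{(m)}(u)-\beta^{(m)}(u_0)\|^2\le Cn^{-2}\|S_m(u)\|^2+Cn^{-1}D_m \tag{A.4}$$
for all $m$ and $|u-u_0|\le l$. Conditions (C.1) and (D.2)(iii) give $\mathbb ED_m^2\le C(n+n^2)l^4\le Cn$, since $nl^4=Tl^5\le C$. Hence $\max_mD_m=O_p(\sqrt{Mn})$.

To evaluate $S_m$ at the random points $U_t$, divide $[u_0-l,u_0+l]$ into $\lceil\sqrt n\rceil$ equal intervals $I_j$. Let $N_j$ count the $U_t$ in $I_j$. Then $\mathbb EN_j\le C\sqrt n$, and Lemma 2 gives $\sum_j\operatorname{var}(N_j)\le Cn$. So $\max_jN_j=O_p(\sqrt n)$.

Let $F(x)$ be the total variation of $k$ on $(-\infty,x]$. For $u\in I_j=[u_1,u_2]$,
$$|k_t(u)-k_t(u_1)|\le\omega_t:=F\{(U_t-u_1)/l\}-F\{(U_t-u_2)/l\}.$$
The variable $\omega_t$ is bounded and vanishes when $|U_t-u_0|>2l$. As a function of $U_t$ it has Lebesgue integral $(u_2-u_1)F(\infty)$, so $\mathbb E\omega_t\le Cl/\sqrt n$. Now
$$\sup_{u\in I_j}\|S_m(u)\|\le\|S_m(u_1)\|+\sum_t\omega_t\|X_t^{(m)}e_t^{(m)}\| .$$
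The vector $S_m(u_1)$ has mean zero, and the last sum has mean at most $C\sqrt{nq}$. Lemma 2, applied to both with $v=C\sqrt q$, gives $\mathbb E\sup_{I_j}\|S_m\|^2\le Cnq$. Therefore
$$\sum_m\sum_tk_t\|S_m(U_t)\|^2\le C\max_jN_j\sum_{m,j}\sup_{I_j}\|S_m\|^2=O_p(Mn^2q).$$
The same order holds with $S_m(u_0)$ in place of $S_m(U_t)$, because $\sum_tk_t=O_p(n)$. Applying (A.4) at $U_t$ and at $u_0$ bounds the left side of (A.3) by
$$\max_{m,t}\|X_t^{(m)}\|^2\cdot\max_m\sum_tk_t\|\hat\alpha^{(m)}(U_t)-\hat\alpha^{(m)}\|^2=O_p\big(Mq^2+q\sqrt{Mn}\big).$$
By (C.6) and $\xi\le Cn$, both $q\sqrt{Mn}$ and $Mq^2=(q\sqrt{Mn})^2/n$ are $o(\xi)$. This proves (A.3).

It remains to treat the other definitions of $\xi$. For the semi-inner product $\mathbb E\langle\cdot,\cdot\rangle$, the vector $e^{(m)}$ is orthogonal to the columns of $X^{(m)}$. Hence $X\{\alpha^{*(m)}-\beta^{(m)}(u_0)\}$ is the projection of $d^{(m)}$ onto those columns. The two alternative fits are $X\beta^{(m)}(u_0)$ and $X\beta^{(m)}(u_0)+d^{(m)}$. Each therefore lies within squared distance $\mathbb E\|d^{(m)}\|_K^2\le Cnl^2\le C\sqrt n$ of $X\alpha^{*(m)}$. Either replacement changes $\sqrt\xi$ by $O(n^{1/4})$, so the three versions of (C.6) are equivalent. □
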